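# The Size of the Missing Corner: Worst-Case Loss from Subtracting Sharp Causal Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subtracting sharp bounds on two potential-outcome means can overshoot the sharp bound on the average treatment effect. We determine how large the overshoot can be in Qi and Xiong's model. Treatment is binary, and $K$ environments share a joint potential-outcome law and obey strict selection-probability limits. We allow $M$ outcome values in $[0,1]$. If $M=2$ or $K=2$, the loss is at most $\min\{W_0,W_1,1-W_0-W_1\}$, where $W_0,W_1$ are the widths of the mean intervals. This is best possible for every pair of widths, and the worst-case loss is exactly $1/3$. Under the joint sensitivity model with environment-specific parameters, the worst case for $M=2$ or $K=2$ is exactly $3-2\sqrt2$. For general $K$ and $M$, the worst-case loss falls short of $1/2$ by an amount of order $1/\min\{K,M\}$. The order becomes $1/\min\{K,M,\Gamma\}$ when the sensitivity parameters are at most $\Gamma$. Both orders are achieved with identical selection limits in all environments.

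## 1 Introduction

An analyst has computed the exact range of the mean outcome under treatment and the exact range of the mean outcome under control. The quickest bound on the average treatment effect (ATE) is the top of the first range minus the bottom of the second. This bound is valid. Before replacing it by a joint optimization, the analyst would like to know how much could be gained.

With one environment and limits on selection into treatment, nothing is gained [3, 4]. Qi and Xiong [1] showed that this changes when several environments share one law of potential outcomes. For a binary outcome, subtraction is always sharp exactly when the selection limits agree across environments. Otherwise a corner of the rectangle of means can be unattainable. Their bound on the loss depends on the mismatch between the limits, and they show that it is attained for small mismatch. Their main example loses $13/320$. The elementary bound that holds for all designs is $1/2$.

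We close this range. With a binary outcome or two environments, the worst-case loss is $1/3$, and it is $3-2\sqrt2\approx0.172$ under the joint sensitivity model. Both constants come from inequalities that an analyst can evaluate directly: one uses only the two interval widths, and the other only the sensitivity parameters. Losses near $1/2$ require many environments, many outcome values and weak selection limits together. We find the order of each requirement.

## 2 Model and the worst-case question

### 2.1 Compatible models and the composition gap

Let $\mathcal Y\subset[0,1]$ have $M\ge2$ points. In environment $e=1,\dots,K$, with $K\ge2$, we observe the table $p_e(a,y)=\Pr_e(A=a,Y=y)$ for a binary treatment $A$. Its propensity is $\pi_e=\sum_yp_e(1,y)$. A *strict design* specifies envelopes $[\ell_e,u_e]$ with $0<\ell_e<\pi_e<u_e<1$. It is *aligned* if all the envelopes coincide.

A model consists of a law $q$ for the response type $(Y(0),Y(1))$ and treated masses $z_e$ with $\ell_eq\le z_e\le u_eq$. It is *compatible* if, for each $e$, the first marginal of $q-z_e$ is $p_e(0,\cdot)$ and the second marginal of $z_e$ is $p_e(1,\cdot)$. We consider only collections $p=(p_e)_e$ that admit a compatible model.

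Write $\mu_0,\mu_1$ for the marginals of $q$ and $m_0,m_1$ for their means. Over compatible models, $m_a$ ranges over an interval $[L_a,U_a]$ of width $W_a$. The *composition gap* is
$$G=U_1-L_0-\max(m_1-m_0).$$
Reflecting the outcome gives the same results for the lower ATE endpoint.

Throughout, $q^+$ is a compatible law attaining $U_1$ and $q^-$ is one attaining $L_0$. Their marginals and means carry the same superscripts. Each is a candidate for the largest ATE, so
$$G\le m_0^+-L_0\le W_0,\qquad G\le U_1-m_1^-\le W_1.\tag{1}$$

### 2.2 Envelopes from a sensitivity parameter

The *joint sensitivity model* (JSM) of [4] applies Tan's odds-ratio restriction [5] to the whole response type. With parameter $1<\Gamma_e<\infty$, its envelope is
$$\ell_e=\frac{\pi_e}{\pi_e+\Gamma_e(1-\pi_e)},\qquad u_e=\frac{\Gamma_e\pi_e}{1-\pi_e+\Gamma_e\pi_e}.$$

### 2.3 Residual tables and unplaced mass

Let $D_e=u_e-\ell_e$. As in [1], write $z_e=\ell_eq+D_eq_e^{\rm high}$ and $q_e^{\rm low}=q-q_e^{\rm high}$. The envelope says exactly that both groups are nonnegative. Define
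$$\alpha_{e0}=\frac{1-u_e}{D_e},\qquad \alpha_{e1}=\frac{\ell_e}{D_e},\qquad R_{ea}(\mu_a)=\frac{p_e(a,\cdot)}{D_e}-\alpha_{ea}\mu_a .$$
We call $(R_{e0},R_{e1})$ the *residual table*. The observation equations then take the following form.

**Splitting criterion.** A law $q$ is compatible if and only if, for every $e$, it splits into nonnegative groups such that $q_e^{\rm low}$ has first marginal $R_{e0}(\mu_0)$ and $q_e^{\rm high}$ has second marginal $R_{e1}(\mu_1)$.

In particular, a compatible law satisfies
$$0\le R_{ea}(\mu_a)\le\mu_a,\qquad q(i,j)\le R_{e0}(i)+R_{e1}(j).\tag{2}$$
Call a marginal *admissible* if it satisfies the first condition for all $e$. This condition confines each coordinate $\mu_a(y)$ to an interval.

The data force part of each marginal. Write $|\cdot|$ for total mass, take maxima pointwise, and set
$$\lambda_0=\max_e\frac{p_e(0,\cdot)}{1-\ell_e},\qquad\lambda_1=\max_e\frac{p_e(1,\cdot)}{u_e},\qquad T_a=1-|\lambda_a|,\qquad\varepsilon=1-T_0-T_1.$$
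Thus $T_a$ is the mass that remains unplaced in arm $a$.

**Lemma 1.** Let $\mu_0$ and $\mu_1$ be marginals of compatible models, not necessarily the same one. Put $\nu_a=\mu_a-\lambda_a$ and $d_{ea}=\lambda_a-R_{ea}(\mu_a)$. Then $\nu_a\ge0$, $|\nu_a|=T_a$, and
$$\alpha_{ea}\nu_a\le d_{ea}\le\lambda_a,\qquad|d_{e0}|+|d_{e1}|=\varepsilon.\tag{3}$$
Consequently $W_a\le T_a$ and, for every $e$,
$$\alpha_{e0}T_0+\alpha_{e1}T_1\le\varepsilon\le1-W_0-W_1.\tag{4}$$
In the JSM, with $k_e=1-1/\Gamma_e$,
$$T_0\le\pi_ek_e,\qquad T_1\le(1-\pi_e)k_e.\tag{5}$$

*Proof.* The envelopes give $\mu_a\ge\lambda_a$. Two compatible marginals therefore differ by at most $T_a$ in total variation, so $W_a\le T_a$.

By the definition of $\lambda_a$, we have $p_e(a,\cdot)/D_e\le(1+\alpha_{ea})\lambda_a$. This gives $d_{ea}\ge\alpha_{ea}\nu_a$, and $R_{ea}\ge0$ gives $d_{ea}\le\lambda_a$. The residual table has mass $1/D_e-\alpha_{e0}-\alpha_{e1}=1$, which completes (3). Summing gives (4).

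For (5), substitute the JSM envelope into $|\lambda_0|\ge(1-\pi_e)/(1-\ell_e)$ and $|\lambda_1|\ge\pi_e/u_e$. ∎

## 3 When the loss is at most one third

Define
$$\varphi(\Gamma)=\frac{\Gamma-1}{\Gamma(\Gamma+1)}.$$
Its maximum over $\Gamma>1$ is $3-2\sqrt2$, attained at $\Gamma=1+\sqrt2$.

**Theorem 2 (Exact worst cases).** Suppose $M=2$ or $K=2$.

(a) Every strict design and compatible collection satisfy
$$G\le\min\{W_0,\ W_1,\ 1-W_0-W_1\}\le\tfrac13.$$

(b) In the JSM, whatever the propensities,
$$G\le\max_e\varphi(\Gamma_e)\le3-2\sqrt2.$$

(c) Both bounds are best possible, already for two environments, $\mathcal Y=\{0,1\}$ and strictly positive tables. For any $w_0,w_1>0$ with $w_0+w_1<1$, there is a sequence of strict designs and compatible tables with
$$W_a\to w_a,\qquad G\to\min\{w_0,w_1,1-w_0-w_1\}.$$
For any $\Gamma>1$, there is a sequence of JSM designs and compatible tables with $\Gamma_1=\Gamma$, $\Gamma_2\to\infty$ and $G\to\varphi(\Gamma)$.

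Appendix A proves (a) and (b), and Appendix B proves (c). Part (c) shows that no better bound depends on the widths alone. Part (b) has a direct use in the same two settings. If subtraction gives an upper bound above $\max_e\varphi(\Gamma_e)$, joint optimization cannot certify a negative effect.

### 3.1 Why wide intervals limit the loss

The coefficients $\alpha_{ea}$ measure how much the residual table moves when a marginal changes. In the two settings of Theorem 2, this movement is what cuts off the corner. By (4), wide mean intervals force every $\alpha_{ea}$ to be small. Narrow intervals limit the loss through (1). The two restrictions balance at $W_0=W_1=1/3$.

### 3.2 Two tables that lose one third

The limiting example is simple. With treatment in rows and outcome in columns, take
$$p_1=\frac13\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad p_2=\frac13\begin{pmatrix}1&0\\2&0\end{pmatrix},$$
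with envelopes $[0,1/2]$ and $[0,1]$. The mean intervals are $[1/3,2/3]$ and $[0,1/3]$, so subtraction gives the upper bound $0$.

The second table forces $q_{11}=0$. The first forces $q_{01}+q_{00}/2\le1/3$. Together they give $m_1-m_0\le-1/3$. A small perturbation makes the design strict and the tables positive.

## 4 How the loss approaches one half

Beyond the settings of Theorem 2, the width inequality holds with a factor that grows linearly.

**Theorem 3 (General upper bound).** Let $J=\min\{K,2M\}$. Every strict design and compatible collection satisfy
$$G\le J(1-W_0-W_1),\qquad G\le\frac12-\frac1{4J+2}.$$

The next result shows that linear growth is necessary. It does so under alignment, at any fixed sensitivity parameter.

**Theorem 4 (Large loss under alignment).** Fix $\Gamma>1$, an integer $n\ge1$, and any $\mathcal Y\subset[0,1]$ with $n+2$ points including $0$ and $1$. Put
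$$w=\frac{n(\Gamma-1)}{2n(\Gamma+3)+4(\Gamma+1)}.$$
There are $n+4$ strictly positive tables, all with propensity $1/2$, that are compatible with the JSM with common parameter $\Gamma$ and satisfy $W_0=W_1=G=w$. After adding $n$ further such tables, the ATE is identified as $0$, while subtraction gives $[-w,w]$.

Appendices C and D give the proofs. In Theorem 4, each interior outcome value has an environment that ties a part of $m_1$ to a part of $m_0$. All $n$ ties act through the same four response types. As $\Gamma$ and $n$ grow, those types take up a vanishing share of the population.

For a small instance, take $\Gamma=2$ and $\mathcal Y=\{0,\tfrac12,1\}$, and measure cells in units of $1/132$. Four tables have each row equal to $(23,12,31)$ or its reversal. Two more have the rows $(26,6,34)$ and $(34,6,26)$, in either order. Each mean ranges over $\tfrac12\pm\tfrac1{44}$, and the two means are always equal.

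Let $g(K,M)$ be the supremum of $G$ over strict designs, outcome sets and compatible collections of the given sizes. Let $g(K,M,\Gamma)$ be the supremum over JSM designs with every $\Gamma_e\le\Gamma$. Both are nondecreasing in $K$ and $M$, since one may repeat an environment or add an outcome value that is never observed.

**Corollary 5 (Order of the worst case).** For $K,M\ge2$, we have $g(K,2)=g(2,M)=1/3$. With $N=\min\{K,M\}$ and $N'=\min\{K,M,\Gamma\}$, where $\Gamma>1$,
$$\frac12-\frac2N\le g(K,M)\le\frac12-\frac1{9N},\qquad\frac12-\frac4{N'}\le g(K,M,\Gamma)\le\frac12-\frac1{9N'}.$$
The lower bounds hold even when the suprema are restricted to aligned JSM designs.

*Proof.* The first statement follows from Theorem 2. The upper bounds follow from Theorem 3, since $4J+2\le9N$, and from $G\le(T_0+T_1)/2\le\frac12-\frac1{2\Gamma}$, which follows from (5).

The lower bounds are trivial for $N\le4$. Otherwise apply Theorem 4 with $n=\min\{M-2,K-4\}$. Then
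$$\frac12-w\le\frac1{n+2}+\frac2{\Gamma+1}\le\frac2N+\frac2\Gamma.$$
For the bound on $g(K,M)$, let $\Gamma\to\infty$. ∎

Weakening the selection limits therefore has opposite effects in the two regimes. For binary outcomes, the loss tends to $0$ as all $\Gamma_e\to\infty$, uniformly over propensities and the number of environments. When $K$ and $M$ also grow, the worst-case loss tends to $1/2$.

## Appendix A. Repairing the corner with two outcome values or two environments

Put
$$s_{e0}=\frac{1-u_e}{u_e}=\frac{\alpha_{e0}}{1+\alpha_{e1}},\qquad s_{e1}=\frac{\ell_e}{1-\ell_e}=\frac{\alpha_{e1}}{1+\alpha_{e0}}.$$
Since $\ell_e<u_e$, we have $s_{e0}s_{e1}<1$.

**Proposition 6.** Suppose $M=2$ or $K=2$, and let $\theta\ge0$. Assume that every environment satisfies
$$s_{ea}\le1,\qquad s_{ea}T_a\le\theta\qquad(a=0,1),\tag{6}$$
$$s_{e0}(1-s_{e1})T_0+s_{e1}(1-s_{e0})T_1\le(1-s_{e0}s_{e1})\theta.\tag{7}$$
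Then $G\le\theta$.

### A.1 Proof for two outcome values

Stretching $\mathcal Y$ to $\{0,1\}$ cannot decrease $G$ and leaves $T_a$ unchanged, so take $\mathcal Y=\{0,1\}$. Write $F^e_{ij}(m)=R_{e0}(i)+R_{e1}(j)$ for $m=(m_0,m_1)$.

We use the criterion of [1, Section 3.1 and Appendix E]. A mean pair with admissible marginals is attainable if and only if, for all environments $e,f$,
$$F^e_{10}+F^f_{11}\ge m_0,\qquad F^e_{10}+F^f_{00}\ge1-m_1,\tag{8}$$
$$F^e_{01}+F^f_{11}\ge m_1,\qquad F^e_{01}+F^f_{00}\ge1-m_0.\tag{9}$$
In their notation these are the comparisons of $B_e$ and $A_e$ with $C_f$ and $H_f$. The function $F^e_{ij}$ is affine, with slopes $(-1)^i\alpha_{e0}$ in $m_0$ and $(-1)^j\alpha_{e1}$ in $m_1$.

Suppose $G>\theta$. By (1), the numbers $\delta_0=m_0^+-L_0$ and $\delta_1=U_1-m_1^-$ satisfy $\theta<\delta_a\le T_a$. We show that
$$m=(L_0+x,\ U_1-y)$$
is attainable for some $x,y\ge0$ with $x+y=\theta$. This contradicts $G>\theta$.

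Any such point lies coordinatewise between $m^-$ and $m^+$, so its marginals are admissible. The slopes and (2) give
$$F^f_{11}(m)\ge q^+_{11},\qquad F^f_{00}(m)\ge q^-_{00}.$$
Drop the index $e$ from $\alpha$ and $s$. Comparing $F_{10}^e(m)$ with its values at $m^+$ and at $m^-$ gives
$$F^e_{10}+F^f_{11}-m_0\ge(1+\alpha_0)(\delta_0-x-s_1y),$$
$$F^e_{10}+F^f_{00}-(1-m_1)\ge(1+\alpha_1)(\delta_1-y-s_0x).$$
Both right sides are positive, because $s_a\le1$ and $\delta_a>x+y$. Thus (8) holds.

For (9), it suffices to show
$$F^e_{01}(m)\ge\max\{q^+_{01}-y,\ q^-_{01}-x\}.\tag{10}$$
The same two comparisons give
$$F^e_{01}(m)-(q^+_{01}-y)\ge(1+\alpha_1)E^+,\qquad E^+=y+s_0x-s_0\delta_0,$$
$$F^e_{01}(m)-(q^-_{01}-x)\ge(1+\alpha_0)E^-,\qquad E^-=x+s_1y-s_1\delta_1.$$
Choose $x,y$ according to $\Delta=q^+_{01}-q^-_{01}$. This choice does not depend on $e$.

- If $\Delta\ge\theta$, take $(x,y)=(0,\theta)$. The first term of the maximum in (10) is the larger, and $E^+\ge0$ by (6).
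- If $\Delta\le-\theta$, take $(x,y)=(\theta,0)$. The second term is the larger, and $E^-\ge0$ by (6).
- Otherwise take $y-x=\Delta$, so that the two terms agree. By (7),
$$(1-s_1)E^++(1-s_0)E^-=(1-s_0s_1)\theta-s_0(1-s_1)\delta_0-s_1(1-s_0)\delta_1\ge0.$$
The weights are nonnegative and not both zero, so $E^+\ge0$ or $E^-\ge0$.

In each case (10) holds. ∎

### A.2 Proof for two environments

Classify units by their group, low or high, in each environment. For admissible marginals, put
$$\Phi_a(\mu_a)=\sum_y(R_{1a}+R_{2a}-\mu_a)_+,\qquad\Psi_a(\mu_a)=\sum_y\bigl(\mu_a-\max\{R_{1a},R_{2a}\}\bigr).$$
The high group of environment $e$ has mass $|R_{e1}|$, which does not depend on the marginals. Let $\omega=|R_{11}|+|R_{21}|-1$.

The masses of the four classes are determined by the mass $c$ that is high in both environments. Applying the Fréchet bounds at each outcome value shows that $\mu_1$ can be split into the four classes exactly when $c\in[\Phi_1,\Psi_1+\omega]$. Likewise $\mu_0$ can be split exactly when $c\in[\Phi_0+\omega,\Psi_0]$. Both intervals are nonempty.

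If they share a point, couple the two arms independently within each class to obtain a compatible law. Conversely, a compatible law gives a common point: draw the two group labels independently given the response type. Hence $(\mu_0,\mu_1)$ is attainable exactly when the intervals meet.

If they meet at $(\mu_0^-,\mu_1^+)$, then $G=0$. Otherwise $\Phi_1>\Psi_0$ or $\Phi_0>\Psi_1$ there. The cases are exchanged by swapping the arms and the superscripts, so assume
$$\Delta=\Phi_1(\mu_1^+)-\Psi_0(\mu_0^-)>0.$$

Up to a constant, $\Psi_0=-\sum_y(R_{10}-R_{20})_+$. Compatibility of $q^+$ therefore gives
$$\Delta\le\Psi_0(\mu_0^+)-\Psi_0(\mu_0^-)\le|\alpha_{10}-\alpha_{20}|\,T_0.$$

Next, $\Phi_1(\mu)=\rho\sum_y(t-\mu)_+$, where $\rho=1+\alpha_{11}+\alpha_{21}$ and the vector $t$ depends only on the data. Compatibility of $q^-$ gives $\Phi_1(\mu_1^+)-\Phi_1(\mu_1^-)\ge\Delta$. Let $\mu^*$ be the coordinatewise median of $\mu_1^+$, $\mu_1^-$ and $t$. Then
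$$\sum_y(\mu^*-\mu_1^+)_+\ge\sum_y\bigl\{(t-\mu_1^+)_+-(t-\mu_1^-)_+\bigr\}\ge\Delta/\rho,$$
$$\sum_y(\mu_1^+-\mu^*)_+\ge\sum_y\bigl\{(\mu_1^+-t)_+-(\mu_1^--t)_+\bigr\}\ge\Delta/\rho.$$
The two middle sums are equal because $|\mu_1^+|=|\mu_1^-|$.

Starting from $\mu_1^+$, move coordinates toward $\mu^*$, adding total mass $\Delta/\rho$ and removing the same amount. The result $\mu_1$ lies coordinatewise between $\mu_1^+$ and $\mu_1^-$, so it is admissible. The additions lower $\Phi_1$ by $\Delta$, and the removals do not change it. Thus $\Phi_1(\mu_1)=\Psi_0(\mu_0^-)$, and the intervals meet.

The mean of $\mu_1$ is at least $U_1-\Delta/\rho$. Hence
$$G\le\frac{|\alpha_{10}-\alpha_{20}|}{\rho}\,T_0\le\max_es_{e0}T_0\le\theta.\qquad∎$$

### A.3 Proof of Theorem 2(a) and (b)

For (a), take $\theta=\varepsilon$ and suppose $G>\theta$. Then $T_a>\theta$. By (4) and $s_{ea}\le\alpha_{ea}$,
$$s_{e0}T_0+s_{e1}T_1\le\theta.$$
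This gives (6). It also gives (7), since $1-s_{ea}\le1-s_{e0}s_{e1}$. Proposition 6 yields a contradiction, so $G\le\varepsilon\le1-W_0-W_1$. Now use (1). The three terms in the minimum sum to one, so the minimum is at most $1/3$.

For (b), take $\theta=\max_e\varphi(\Gamma_e)$ and suppose $G>\theta$. Fix an environment and drop its index. Note that $\varphi(\Gamma)=k/(\Gamma+1)$. Since $T_a>\varphi(\Gamma)$, inequality (5) gives
$$\frac1{\Gamma+1}<\pi<\frac\Gamma{\Gamma+1}.$$
Therefore
$$s_0=\frac{1-\pi}{\Gamma\pi}<1,\qquad s_1=\frac{\pi}{\Gamma(1-\pi)}<1.$$
Also $s_0T_0\le(1-\pi)k/\Gamma\le\varphi(\Gamma)$ and $s_1T_1\le\pi k/\Gamma\le\varphi(\Gamma)$, so (6) holds. The left side of (7) is at most
$$k\{s_0\pi+s_1(1-\pi)-s_0s_1\}=k(\Gamma^{-1}-\Gamma^{-2})=(1-s_0s_1)\varphi(\Gamma).$$
Proposition 6 again yields a contradiction. ∎

## Appendix B. Neither bound can be lowered

Vectors list the types in the order $00,01,10,11$. We first use envelopes that touch $0$ or $1$, and then perturb them.

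### B.1 Prescribed widths

Let $r=\min\{w_0,w_1,1-w_0-w_1\}$ and $u=w_0/(w_0+r)\in[1/2,1)$. Use the envelopes $[0,u]$ and $[0,1]$, and the following two models.

| | Model $+$ | Model $-$ |
|---|---|---|
| $q$ | $(0,\ r,\ 1-w_1,\ w_1-r)$ | $(w_0+r,\ 0,\ 1-w_0-r,\ 0)$ |
| $z_1$ | $(0,\ 0,\ u(1-w_1),\ 0)$ | $(w_0,\ 0,\ u(1-w_1)-w_0,\ 0)$ |
| $z_2$ | $(0,\ 0,\ 1-w_1,\ 0)$ | $(w_0,\ 0,\ 1-w_0-w_1,\ 0)$ |

The envelopes hold because $w_0=u(w_0+r)$, $r\le w_1$ and $r\le1-w_0-w_1$. Both models produce the same tables, with
$$p_e(0,0)=r,\quad p_e(1,1)=0,\quad p_1(1,0)=u(1-w_1),\quad p_2(1,0)=1-w_1.$$

In any compatible model, the second table forces $m_0\le1-r$, $m_1\le w_1$ and $q_{11}\le w_1-r$. The first forces $q_{01}+(1-u)q_{00}\le r$. With $L=1-w_0-r$, this last inequality reads
$$u\,q_{01}\le(1-u)(m_0-L).$$
Hence $m_0\ge L$ and $q_{01}\le m_0-L$. It follows that $m_1-m_0\le w_1-r-L$.

The displayed models have means $(1-r,w_1)$ and $(L,0)$. So $W_a=w_a$ and $G\ge r$.

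### B.2 A prescribed sensitivity parameter

Give the first environment parameter $\Gamma$ and propensity $\pi=1/(\Gamma+1)$. Its envelope is $[\ell,1/2]$ with $\ell=1/(\Gamma^2+1)$. Give the second the envelope $[0,1]$. Put $\theta=\varphi(\Gamma)$ and $t=2\theta/(\Gamma^2-1)$, so that
$$\ell(t+\theta)=t/2,\qquad t+2\theta=2\Gamma/(\Gamma+1)^2.$$

| | Model $+$ | Model $-$ |
|---|---|---|
| $q$ | $(0,\ t+\theta,\ 1-t-\theta,\ 0)$ | $(2\theta,\ t,\ 1-t-2\theta,\ 0)$ |
| $z_1$ | $(0,\ t/2,\ \pi-t/2,\ 0)$ | $(\theta,\ t/2,\ \pi-t/2-\theta,\ 0)$ |
| $z_2$ | $(0,\ 0,\ 1-t-\theta,\ 0)$ | $(\theta,\ 0,\ 1-t-2\theta,\ 0)$ |

In the first environment, model $-$ treats the types $00,01,10$ with probabilities $1/2,1/2,\ell$. Model $+$ treats type $01$ with probability $\ell$, and hence type $10$ with probability at least $\pi$. The latter is at most $1/2$ because $2\pi+\theta\le1$, which is equivalent to $(\Gamma-1)^2\ge0$.

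The two models produce the same tables. The second environment never shows $Y=1$, which forces $q_{11}=0$. The first forces
$$q_{01}+q_{00}/2\le p_1(0,0)+p_1(1,1)=t+\theta.$$
Every compatible model therefore has
$$m_1-m_0=2q_{01}+q_{00}-1\le2t+2\theta-1.$$
Since $m_1^+-m_0^-=2t+3\theta-1$, we get $G\ge\theta$.

### B.3 Strict designs and positive tables

Mix each displayed model, with weight $\eta>0$, with the uniform type law under a constant treatment probability. The two models in each example still share their tables, which are now positive.

In B.1, use the constant $1/4$ and the strict envelopes $[\eta/16,u]$ and $[\eta/16,1-\eta/16]$.

In B.2, use the constant $\pi$. The first environment keeps its propensity and envelope. In the second, all treatment probabilities now lie in $(0,1)$, so the JSM holds for every sufficiently large $\Gamma_2$. Choose $\Gamma_2\to\infty$ as $\eta\to0$.

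By compactness, any sequence of compatible models has a subsequence converging to a model compatible with the unperturbed example. The bounds derived above thus hold in the limit, and the perturbed models $\pm$ converge to the displayed ones. So $W_a\to w_a$ and $\liminf G\ge r$ in B.1, and $\liminf G\ge\varphi(\Gamma)$ in B.2. Parts (a) and (b) give the matching upper limits. This proves Theorem 2(c). ∎

## Appendix C. A repair for any number of environments and outcome values

We prove Theorem 3. Apply Lemma 1 to $\mu_0^-$ and $\mu_1^+$, and define
$$b_a=\max_ed_{ea},\qquad\beta_a=|b_a|.$$
By (3), each environment's vector $(d_{e0},d_{e1})$ is nonnegative with mass $\varepsilon$. There are $K$ environments and $2M$ coordinates, so $\beta_0+\beta_1\le J\varepsilon$. We show that
$$G\le\beta_0+\beta_1.\tag{11}$$
The theorem then follows from $\varepsilon\le1-W_0-W_1\le1-2G$.

If $\beta_{1-a}\ge T_a$ for some $a$, then (11) follows from $G\le T_a$. Otherwise set
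$$\nu_a'=\Bigl(1-\frac{\beta_{1-a}}{T_a}\Bigr)\nu_a,\qquad h_a=\lambda_a-b_a\ge0.$$
Then $|h_a|=\varepsilon+|\nu'_{1-a}|>0$. The measure $h_a$ is the part shared by all the residual tables. Let $\hat h_a=h_a/|h_a|$.

We pair every other piece with the shared part of the opposite arm:
$$q=(b_0+\nu_0')\otimes\hat h_1+\hat h_0\otimes(b_1+\nu_1')+\varepsilon\,\hat h_0\otimes\hat h_1.$$
Its marginals are
$$\mu_a=\lambda_a+\nu_a'+\beta_{1-a}\hat h_a.$$
These are probability laws. They lie within total variation $\beta_1$ of $\mu_0^-$ and $\beta_0$ of $\mu_1^+$, respectively. So (11) holds if $q$ is compatible.

Fix $e$ and put
$$d_a'=d_{ea}-\alpha_{ea}(\nu_a-\nu_a'),\qquad c_a=|d_a'|+\alpha_{e,1-a}\beta_a.$$
By (3), $0\le d_a'\le b_a$. Since $|d_a'|=|d_{ea}|-\alpha_{ea}\beta_{1-a}$, we have $c_0+c_1=\varepsilon$. The residual table at the new marginals is
$$R_{ea}(\mu_a)=\lambda_a-d_a'-\alpha_{ea}\beta_{1-a}\hat h_a.$$
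Split $q$ into the nonnegative groups
$$q_e^{\rm low}=(b_0-d_0')\otimes\hat h_1+\hat h_0\otimes(d_1'+\nu_1')+c_0\,\hat h_0\otimes\hat h_1,$$
$$q_e^{\rm high}=(d_0'+\nu_0')\otimes\hat h_1+\hat h_0\otimes(b_1-d_1')+c_1\,\hat h_0\otimes\hat h_1.$$
We have $|d_1'|+c_0=\varepsilon-\alpha_{e0}\beta_1$. The first marginal of the low group is therefore
$$b_0-d_0'+(|h_0|-\alpha_{e0}\beta_1)\hat h_0=R_{e0}(\mu_0).$$
Symmetrically, the second marginal of the high group is $R_{e1}(\mu_1)$. The splitting criterion shows that $q$ is compatible. ∎

## Appendix D. Aligned envelopes can identify the effect but neither mean

We prove Theorem 4. The common envelope has $\ell=1/(\Gamma+1)$, $u=1-\ell$ and $D=1-2\ell$. Put
$$\kappa=\ell n,\qquad h=\kappa+1,\qquad Z=2n+4h.$$
Then $w=nD/Z$. All masses below are multiplied by $Z$. Denote the outcomes $0$ and $1$ by the signs $-$ and $+$, and let $V$ be the set of the $n$ other values.

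### D.1 The tables

An environment is indexed by signs $(\sigma_0,\sigma_1)$ and a set $S\subseteq V$ of size $j\in\{0,1\}$. Its cells are
$$p(a,v)=\begin{cases}u,&v\in V\setminus S,\\ \ell,&v\in S,\end{cases}$$
$$p(a,\sigma_a)=\ell\Bigl(\frac n2+2h\Bigr)+D\,\frac{h+j}2,\qquad p(a,-\sigma_a)=\ell\Bigl(\frac n2+2h\Bigr)+D\,\frac{3h+j}2.$$
All cells are positive, and each row has mass $Z/2$.

The first $n+4$ environments are the four with $S=\varnothing$ and the $n$ with signs $(-,+)$ and $S=\{v\}$. The $n$ further environments have signs $(+,-)$ and $S=\{v\}$.

Suppose the marginals have the form
$$\mu_a(v)=1\quad(v\in V),\qquad\mu_a(\pm)=\frac n2+2h\pm\frac{nD}2\,\xi_a.\tag{12}$$
Then $m_a=\bar m+w\xi_a/2$, with the same constant $\bar m$ in both arms. The residual table is
$$R_a(v)=\mathbf 1\{v\notin S\},\qquad R_a(\sigma_a)=\frac{h+j-\kappa\sigma_a\xi_a}2,\qquad R_a(-\sigma_a)=\frac{3h+j+\kappa\sigma_a\xi_a}2.\tag{13}$$

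### D.2 A segment of compatible models

For $t\in[-1,1]$, signs $\sigma,\sigma'$ and $v\in V$, define
$$q(\sigma,v)=q(v,\sigma)=\frac{1+\sigma t}2,\qquad q(\sigma,\sigma')=h-\frac{\kappa(\sigma+\sigma')t}2.$$
Give no mass to $V\times V$. The marginals satisfy (12) with $\xi_0=\xi_1=t$.

Fix an environment and put $x=\sigma_0t$ and $y=\sigma_1t$. In every listed environment, $j(x+y)=0$. Split $q$ as follows.

| Type | Low group | High group |
|---|---|---|
| $(\sigma_0,\sigma_1)$ | $\{h-(\kappa+j)x\}/2$ | $\{h-(\kappa+j)y\}/2$ |
| $(-\sigma_0,-\sigma_1)$ | $\{h+(\kappa-j)y\}/2$ | $\{h+(\kappa-j)x\}/2$ |
| $(-\sigma_0,\sigma_1)$ | all | none |
| $(\sigma_0,-\sigma_1)$ | none | all |
| $(v,\pm)$ with $v\notin S$; $(\pm,v)$ with $v\in S$ | all | none |
| $(\pm,v)$ with $v\notin S$; $(v,\pm)$ with $v\in S$ | none | all |

The entries are nonnegative because $h=\kappa+1$. At $\sigma_0$ and $-\sigma_0$, the first marginal of the low group equals
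$$\frac{h-(\kappa+j)x}2+\frac{j(1+x)}2=\frac{h+j-\kappa x}2,$$
$$h+\frac{\kappa(x-y)}2+\frac{h+(\kappa-j)y}2+\frac{j(1-x)}2=\frac{3h+j+\kappa x}2.$$
At $v\in V$ it equals $\mathbf 1\{v\notin S\}$. These values agree with (13). The high group is symmetric. Thus every $t\in[-1,1]$ gives a model compatible with all $2n+4$ tables.

### D.3 The tables force the effect

Take any model compatible with the first $n+4$ tables. For $v\in V$, the cell $p(a,v)$ equals $u$ in one environment and $\ell$ in another. Hence $\mu_a(v)=1$, and the marginals have the form (12) for some real $\xi_0,\xi_1$.

When $S=\varnothing$, equation (13) puts all types $(v,\cdot)$ in the low group and all types $(\cdot,v)$ in the high group. So $V\times V$ has no mass. We may write
$$q(\pm,v)=\frac{1\pm x_v}2,\qquad q(v,\pm)=\frac{1\pm y_v}2,\qquad x_v,y_v\in[-1,1].$$
The four remaining types have total mass $4h$.

By (2), the four environments with $S=\varnothing$ give
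$$q(\sigma_0,\sigma_1)\le h-\frac{\kappa(\sigma_0\xi_0+\sigma_1\xi_1)}2.$$
The right sides sum to $4h$, so all four are equalities. Now compute $\mu_0(+)$ and $\mu_1(+)$ from $q$ and compare with (12). Since $nD+2\kappa=n$, we obtain
$$\sum_vx_v=n\xi_0,\qquad\sum_vy_v=n\xi_1.$$
In particular $\xi_a\in[-1,1]$.

Finally, take the environment with signs $(-,+)$ and $S=\{v\}$. Here $R_0(v)=R_1(v)=0$, so the types $(\pm,v)$ are low and the types $(v,\pm)$ are high. Therefore
$$q(-,+)+\frac{1-x_v}2+\frac{1+y_v}2\le R_0(-)+R_1(+)=q(-,+)+1.$$
Thus $y_v\le x_v$. Summing over $v$ gives $\xi_1\le\xi_0$, that is, $m_1\le m_0$.

Together with D.2, this proves $W_0=W_1=G=w$. The further environments give $x_v\le y_v$ in the same way, and then $m_1=m_0$ in every compatible model. ∎

## Appendix E. Scope and relation to prior work

### E.1 Scope

The results concern population tables, finite outcome sets and an exactly shared response law. When both $K$ and $M$ exceed two, we determine the order of $\frac12-g(K,M)$ but not its exact value. The sharpness example for Theorem 2(b) uses two different sensitivity parameters. The bound holds for a common parameter too, but we do not claim that it is then best possible.

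### E.2 Relation to prior work

The binary model, the gap $G$, inequality (1), the two-group decomposition and the criterion (8)–(9) are due to Qi and Xiong [1]. Their Appendix E proves
$$G\le\frac{\chi}{1+\chi}(W_0+W_1)$$
for a mismatch index $\chi$, with equality in a three-environment family for $\chi\le1/29$. It notes that the JSM is a further restricted class. Theorem 2 gives sharp bounds that do not involve $\chi$, including one for the JSM. Our example B.1, with $w_1=\chi w_0$ and $w_0\le1/3$, also attains their coefficient in the limit for every $0<\chi\le1$, using two environments.

With envelopes $[0,1]$, the model is the instrumental-variable model. Richardson and Robins [6] prove that its mean region is a rectangle for binary outcomes, and (2) is their system of inequalities applied to the residual table. Song, Guo, Chan and Richardson [8] characterize the categorical model and show that its marginals can be variation dependent. The possibility of such dependence is therefore known; Theorems 3 and 4 measure its largest effect on the ATE under strict selection limits.

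The measures $\lambda_a$ are weighted versions of the envelopes behind the bounds of Manski [2] and Kitagawa [7]. The four classes in A.2 follow the compliance-type analysis of a binary instrument, as used in [7].

Olivas-Martinez and Tchetgen Tchetgen [9] combine an instrument with restrictions on each potential outcome separately, and subtraction is sharp in that weaker model. Boushehrian, Badri, Akbari and Kiyavash [10] show that sharp analytical instrumental-variable bounds need exponentially many terms in the number of outcome values. Their lower bound concerns the size of the formula rather than the loss from subtraction.
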